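# Sharp conditions for a polynomial characterization of the maximal cliques of non-uniform hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Chang, Peng and Yao associated with a non-uniform hypergraph a polynomial on the standard simplex, made up of weighted terms for the missing edges and of power sums. For every finite set $T$ of edge sizes with $R=\max T\ge2$, we determine all real coefficients for which the local minimizers are exactly the characteristic vectors of the maximal cliques, in every hypergraph with edge types $T$. For these coefficients the global minimizers correspond to the maximum cliques. When $T=\{1,r\}$, the result shows that the local part of the theorem of Chang, Peng and Yao needs one more inequality. It also shows that power sums of degrees $2,\dots,R-1$ cannot be used with fixed coefficients. If $1\notin T$ and the power sums have fixed nonnegative coefficients and lowest degree $q<R$, we prove that on hypergraphs with at most $n$ vertices the least admissible weight of a missing $r$-edge has order $n^{q(r-q)/(q-1)}$ for $r>q$, and order $1$ for $r\le q$.

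**Keywords** Non-uniform hypergraph · Maximal clique · Motzkin–Straus theorem · Polynomial optimization

## 1 Introduction and main results

Let $T$ be a finite set of positive integers with $R=\max T\ge 2$. A *$T$-hypergraph* $H$ has vertex set $[n]=\{1,\dots,n\}$ and a family $E(H)$ of subsets of $[n]$, the *edges*, whose set of sizes is exactly $T$. A *non-edge* is a subset of $[n]$ that has size in $T$ and is not an edge. We write $\overline H$ for the family of non-edges, and $H^r$ and $\overline H^r$ for the edges and non-edges of size $r$. The $T$-hypergraph on $[t]$ without non-edges is denoted by $[t]^T$.

A *clique* is a nonempty vertex set containing no non-edge; it may have fewer than $R$ vertices. A clique is *maximal* if no other clique contains it, and *maximum* if no clique is larger. Let
$$S=\Big\{\vec x\in\mathbb R^n:\ \sum_{i=1}^n x_i=1,\ x_i\ge0\text{ for all }i\Big\}.$$
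The *characteristic vector* $\vec x^U\in S$ of a nonempty set $U$ has entries $1/|U|$ on $U$ and $0$ elsewhere.

The link between cliques and optimization over $S$ starts with the following theorem.

**Theorem 1.1** (Motzkin and Straus (1965)) *If the maximum cliques of a graph $G$ have order $t$, then the maximum of $\sum_{\{i,j\}\in E(G)}x_ix_j$ over $S$ is $\frac12(1-\frac1t)$.*

This program may have local solutions that do not come from cliques. Bomze (1997) removed them by adding a quadratic term, and Hungerford and Rinaldi (2019) treated more general regularizing terms. For $r$-uniform hypergraphs, Rota Bulò and Pelillo studied
$$\text{minimize}\quad \sum_{e\in\overline H}\prod_{i\in e}x_i+\tau\sum_{i=1}^n x_i^r\qquad\text{subject to}\quad \vec x\in S.\tag{1}$$

**Theorem 1.2** (Rota Bulò and Pelillo (2009)) *Let $H$ be $r$-uniform and $0<\tau\le\frac1{r(r-1)}$, with strict inequality if $r=2$. The local (global) solutions of (1) are the characteristic vectors of the maximal (maximum) cliques of $H$.*

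Chang, Peng and Yao (2016) proposed the following program for a $T$-hypergraph $H$, with real coefficients $\alpha_r,\beta_r$:
$$\text{minimize}\quad g(\vec x)=\sum_{r\in T}\alpha_r\sum_{e\in\overline H^r}\prod_{i\in e}x_i+\sum_{r\in T}\beta_r\sum_{i=1}^n x_i^r\qquad\text{subject to}\quad\vec x\in S.\tag{2}$$
The term with $\beta_1$ is constant on $S$, so we omit it. We call (2) *exact* for $H$ if its local solutions are precisely the characteristic vectors of the maximal cliques of $H$.

The main theorem of Chang et al. (2016, Theorem 1.3) concerns $T=\{1,r\}$. It asserts exactness, and the corresponding statement for global solutions, when $\beta_r>0$, $\alpha_1\ge r\beta_r$ and $\alpha_r\ge r(r-1)\beta_r$ (strictly if $r=2$). The case $T=\{r_1,r_2\}$ was left open there.

Chen and Peng (2018) later connected programs of this kind with maximum cliques for two and three edge types, and Chang and Peng (2018) considered four types. We know these two papers only from their abstracts, so for at most four types parts of our sufficient conditions may overlap with theirs. A different line of work finds the maximum of Lagrangian-type polynomials of non-uniform hypergraphs, generally under extra hypotheses; see Peng et al. (2016), Gu et al. (2016) and Hou et al. (2020).

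Our main result gives a necessary and sufficient condition, for any number of edge types. Put
$$c_1=R,\qquad c_r=R\max\big\{(R-1)\,r^{\,r-R},\ (r-1)^{r-R}\big\}\quad(2\le r\le R).$$
In particular $c_2=R$ and $c_R=R(R-1)$.

**Theorem 1.3** *Let $\alpha_r,\beta_r$ $(r\in T)$ be real constants, and put $\tau=\beta_R$.*

(a) *Problem (2) is exact for every $T$-hypergraph if and only if the following conditions hold:*

 (i) *$\tau>0$, and $\beta_r=0$ for all $r\in T$ with $2\le r<R$;*

 (ii) *$\alpha_r\ge\tau c_r$ for all $r\in T\setminus\{1\}$, with strict inequality if $r=2$ and $R\le3$;*

 (iii) *if $1\in T$, then $\displaystyle\alpha_1\ge\max\Big\{\tau R,\ \sum_{r\in T\setminus\{1\}}\frac{\alpha_r}{(r-1)!}\Big\}$.*

*Under these conditions every local solution is strict.*

(b) *Assume (i) and (ii), and assume $\alpha_1\ge\tau R$ if $1\in T$. Then, for every $T$-hypergraph, the global solutions of (2) are precisely the characteristic vectors of the maximum cliques. If these cliques have order $t$, the minimum is $\tau t^{1-R}$. Condition (i) is necessary for this description of the global solutions to hold for every $T$-hypergraph.*

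For $T=\{1,r\}$, part (b) confirms the global statement of Chang et al. (2016). Part (a) shows that their local statement holds exactly when, in addition, $\alpha_1\ge\alpha_r/(r-1)!$.

For example, take $r=2$, $\tau=1$, $\alpha_1=2$, $\alpha_2=4$, and let $H$ on $[3]$ have the edges $\{3\}$ and $\{1,2\}$. Their hypotheses hold, and
$$g(\vec x)=2(x_1+x_2)+4x_3(x_1+x_2)+x_1^2+x_2^2+x_3^2 .$$
The gradient at $(\frac12,\frac12,0)$ is $(3,3,4)$, and $g$ is strictly convex on the face $x_3=0$. So this point is a strict local solution, although $\{1,2\}$ is not a clique. The proof of their Lemma 2.5 omits the contribution of $\overline H^r$ to a partial derivative at a vertex of weight zero.

For $T=\{r_1,r_2\}$ with $2\le r_1<r_2$, Theorem 1.3 settles the open case. The correspondence holds with $\beta_{r_1}=0$ in the range given by (i) and (ii), and it fails for all fixed coefficients with $\beta_{r_1}\ne0$. Positive power sums of lower degree can still be used if the $\alpha_r$ grow with the number of vertices. The next theorem gives the exact rate.

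**Theorem 1.4** *Suppose $1\notin T$. Fix $\beta_r\ge0$ $(r\in T)$, not all zero, and suppose that $q=\min\{r:\beta_r>0\}$ is less than $R$. Put*
$$\rho_r=\max\Big\{0,\ \frac{q(r-q)}{q-1}\Big\}.$$
*There are positive constants $\kappa_1,\kappa_2,n_0$, depending only on $T$ and the $\beta_r$, with the following properties.*

(a) *If $\alpha_r\ge\kappa_1n^{\rho_r}$ for all $r\in T$, then (2) is exact for every $T$-hypergraph with at most $n$ vertices, and its global solutions are precisely the characteristic vectors of the maximum cliques.*

(b) *If $n\ge n_0$ and (2) is exact for every $T$-hypergraph with at most $n$ vertices, then $\alpha_r\ge\kappa_2n^{\rho_r}$ for all $r\in T$.*

Following Johnston and Lu (2014), the Turán density $\pi([t]^T)$ is the limit, as $n\to\infty$, of the maximum of $\sum_{r\in T}|H^r|/\binom nr$. The maximum is over hypergraphs on $[n]$ with edge sizes in $T$ and no copy of $[t]^T$. Theorem 1.3 extends the bound of Chang et al. (2016) from $\{1,r\}$ to every $T$.

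**Corollary 1.5** *For $t\ge R$,*
$$\pi([t]^T)\le |T|-(t-1)^{1-R}\min_{r\in T}\frac{r!}{c_r}.$$

## 2 Proofs of the main results

For $\vec x\in S$, we call $x_i$ the *weight* of $i$ and $\sigma(\vec x)=\{i:x_i>0\}$ the *support* of $\vec x$. Write
$$g(\vec x)=N(\vec x)+\sum_{i=1}^n\varphi(x_i),\qquad N(\vec x)=\sum_{e\in\overline H}\alpha_{|e|}\prod_{i\in e}x_i,\qquad \varphi(z)=\sum_{r\in T\setminus\{1\}}\beta_rz^r .$$
The symbols $\partial_j$ and $\partial_{jl}$ denote partial derivatives, evaluated at the point under discussion. The polynomial $N$ is affine in each variable. For $j,l\in\sigma(\vec x)$, only non-edges contained in $\sigma(\vec x)$ contribute to $N$, $\partial_jN$ and $\partial_{jl}N$.

We use the standard optimality conditions; see Nocedal and Wright (2006, Chapter 12).

**Lemma 2.1** *If $\vec x$ is a local solution of (2), then there is $\theta\in\mathbb R$ such that*
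$$\partial_jg=\theta\ \text{ for } j\in\sigma(\vec x),\qquad \partial_jg\ge\theta\ \text{ for } j\notin\sigma(\vec x).\tag{3}$$
*Moreover, for distinct $j,l\in\sigma(\vec x)$,*
$$2\,\partial_{jl}N\le\varphi''(x_j)+\varphi''(x_l).\tag{4}$$

Inequality (4) is the second-order condition for moving weight between $j$ and $l$.

**Lemma 2.2** *Let $\vec x\in S$ satisfy (3). Call $\vec d\ne\vec0$ critical if $\sum_i d_i=0$, $d_j\ge0$ for $j\notin\sigma(\vec x)$, and $d_j=0$ whenever $\partial_jg>\theta$. If $\vec d^{\,\mathsf T}\nabla^2g(\vec x)\,\vec d>0$ for every critical $\vec d$, then $\vec x$ is a strict local solution of (2).*

The next lemma is proved in the same way as Lemma 2.3 of Chang et al. (2016).

**Lemma 2.3** *Suppose that the coefficients of $\varphi$ are nonnegative and not all zero. If $\vec x$ is a local solution and $\sigma(\vec x)$ is a clique, then this clique is maximal and $\vec x$ is its characteristic vector.*

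*Proof* For $j\in\sigma(\vec x)$, (3) gives $\varphi'(x_j)=\theta$. Since $\varphi'$ is strictly increasing on $[0,1]$ and $\varphi'(0)=0$, these weights are equal and $\theta>0$. If $\sigma(\vec x)\cup\{j\}$ were a clique for some $j\notin\sigma(\vec x)$, then $\partial_jg=0<\theta$, contrary to (3). ∎

### 2.1 Proofs of Theorem 1.3 and Corollary 1.5

Whenever (i) holds, we divide $g$ by $\tau$, so that $\tau=1$ and $\varphi(z)=z^R$.

The main task is to show that the support of a local solution is a clique. The perturbations of two and three weights in Lemma 2.5 come from Rota Bulò and Pelillo (2009) and Chang et al. (2016). At the thresholds $c_r$ we use them to force all non-edges in the support through a common set of heavy vertices. Lemma 2.6 then excludes this configuration by means of the following inequality.

**Lemma 2.4** *Let $2\le s<R$ be integers and $0<v\le u<1$. Suppose that*
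$$A(1-u)\le1-v^{R-1}\qquad\text{and}\qquad 2A\le(R-1)(1+v^{R-2}).\tag{5}$$
*Then $RA(s-1+u)^{s-R}\le c_s$, and the inequality is strict if $R\ge4$.*

*Proof* If $R=3$, then $s=2$ and $A\le1+v\le1+u$, as required. Let $R\ge4$.

Since $\int_v^1z^{R-2}\,dz\le\int_v^1z^{R-3}\,dz$, the inequalities (5) give
$$A(1-u)\le\frac{R-1}{R-2}\,(1-v^{R-2})\le\frac{2(R-1-A)}{R-2}.$$
Hence
$$A\le\min\Big\{\frac1{1-u},\ \frac{2(R-1)}{2+(R-2)(1-u)}\Big\}.$$
Put $u_0=1-2/R$ and define
$$h_1(z)=\frac{(s-1+z)^{s-R}}{1-z}\ \text{ on }[0,u_0],\qquad h_2(z)=\frac{2(R-1)(s-1+z)^{s-R}}{2+(R-2)(1-z)}\ \text{ on }[u_0,1].$$
It suffices to show that $h_1<c_s/R$ on $(0,u_0]$ and $h_2<c_s/R$ on $[u_0,1)$.

Both functions are products of negative powers of positive affine functions, so they are log-convex and hence convex. The values $h_1(0)=(s-1)^{s-R}$ and $h_2(1)=(R-1)s^{s-R}$ are at most $c_s/R$. It therefore remains to prove that
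$$M:=h_1(u_0)=h_2(u_0)=\frac R2\Big(s-\frac2R\Big)^{s-R}<\frac{c_s}R .$$

If $s=2$, then $M\le\frac R2(\frac23)^{R-2}\le\frac89<1=c_2/R$.

If $s\ge3$, then $M=\frac R2s^{s-R}\big(1+\frac2{sR-2}\big)^{R-s}$, and
$$(R-s)\ln\Big(1+\frac2{sR-2}\Big)\le\frac{2(R-3)}{3R-2}=\frac23-\frac{14}{9R-6}<\ln2-\frac1{R-1}\le\ln\frac{2(R-1)}R .$$
Thus $M<(R-1)s^{s-R}\le c_s/R$. ∎

**Lemma 2.5** *Assume (i) and (ii). Let $\vec x$ be a local solution, and let $e\subseteq\sigma(\vec x)$ be a non-edge of size $s\ge2$. Then $s<R$, and at least $s-1$ vertices of $e$ have weight greater than $1/s$.*

*Proof* Let $j,l$ be two vertices of smallest weight in $e$, with $x_j\le x_l=a$. Suppose that $s=R$ or $a\le1/s$. In either case $s^{s-R}\ge a^{R-s}$, so (4) and (ii) give
$$\begin{aligned}
2R(R-1)a^{R-2}&\ge R(R-1)(x_j^{R-2}+a^{R-2})\ge2\,\partial_{jl}N\ge2\alpha_s\prod_{i\in e\setminus\{j,l\}}x_i\\
&\ge2\alpha_sa^{s-2}\ge2R(R-1)s^{s-R}a^{s-2}\ge2R(R-1)a^{R-2}.
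\end{aligned}\tag{6}$$
Equality holds throughout, so $\alpha_s=R(R-1)s^{s-R}$. This is impossible for $s=2$: the number $R(R-1)2^{2-R}$ equals $c_2$ when $R\le3$, and is less than $c_2$ when $R\ge4$. Hence $s\ge3$.

Equality in (6) now shows that all weights in $e$ equal $a$. So (6) applies to every pair of vertices of $e$, and no other non-edge in $\sigma(\vec x)$ contains such a pair.

Let $\vec d$ have entries $1,1,-2$ at three vertices of $e$, and $0$ elsewhere. Every non-edge other than $e$ contributes an affine function of $\varepsilon$ to $g(\vec x+\varepsilon\vec d)$. Up to such a function, $g(\vec x+\varepsilon\vec d)$ equals
$$\alpha_sa^{s-3}(a^3-3a\varepsilon^2-2\varepsilon^3)+2(a+\varepsilon)^R+(a-2\varepsilon)^R .$$
The coefficient of $\varepsilon$ in $g(\vec x+\varepsilon\vec d)$ is zero by (3). The coefficient of $\varepsilon^2$ is $3R(R-1)a^{R-2}-3\alpha_sa^{s-2}$, which is zero by (6). The coefficient of $\varepsilon^3$ is $-2\alpha_sa^{s-3}-6\binom R3a^{R-3}<0$. Thus $\vec x$ is not a local solution, a contradiction. ∎

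**Lemma 2.6** *Assume (i) and (ii). If $\vec x$ is a local solution and $\sigma(\vec x)$ contains no non-edge of size $1$, then $\sigma(\vec x)$ is a clique.*

*Proof* Write $\sigma=\sigma(\vec x)$. Suppose that $\sigma$ contains a non-edge, and let $s$ be the least size of one. By Lemma 2.5, $2\le s<R$.

The sets $D_r=\{i:x_i>1/r\}$ increase with $r$, and $|D_r|\le r-1$. By Lemma 2.5, if $e\subseteq\sigma$ is a non-edge of size $r$, then $|D_r|=r-1$ and $D_r\subset e$. So $D=D_s$ has $s-1$ elements, and every non-edge in $\sigma$ contains $D$ and at least one further vertex.

Let $l\in D$ have the least weight $a$ in $D$, and let $j\in\sigma\setminus D$ have the least weight $y$ in $\sigma\setminus D$. Put $w=\sum_{i\notin D}x_i$. Then $0<y\le w<1/s<a$. Define
$$u=\frac wa,\qquad v=\frac ya,\qquad A=\frac{\partial_jN}{Ra^{R-1}},$$
so that $0<v\le u<1$. By (3), $\partial_iN=\theta-Rx_i^{R-1}$ for $i\in\sigma$. Consequently
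$$\partial_iN\le\partial_jN\quad(i\in\sigma\setminus D),\qquad \partial_lN=\partial_jN-R(a^{R-1}-y^{R-1}).\tag{7}$$

Every non-edge in $\sigma$ contains $l$ and meets $\sigma\setminus D$, so
$$a\,\partial_lN=N\le\sum_{i\in\sigma\setminus D}x_i\,\partial_iN\le w\,\partial_jN .$$
With (7), this gives $(a-w)\,\partial_jN\le Ra(a^{R-1}-y^{R-1})$, which is the first inequality in (5).

Since every non-edge in $\sigma$ contains $l$, we also have $\partial_{jl}N=\partial_jN/a$. So (4) is the second inequality in (5).

Finally, $D\cup\{i\}$ is a non-edge for some $i\in\sigma\setminus D$. Hence $\partial_jN\ge\partial_iN\ge\alpha_sa^{s-1}$. As $(s-1+u)a\le1$, we obtain
$$\alpha_s\le RAa^{R-s}\le RA(s-1+u)^{s-R}.$$
By Lemma 2.4, either $R\ge4$ and $\alpha_s<c_s$, or $(s,R)=(2,3)$ and $\alpha_2\le c_2$. Both contradict (ii). ∎

**Lemma 2.7** *Assume $1\in T$ and (i)–(iii). Then the support of a local solution $\vec x$ contains no non-edge of size $1$.*

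*Proof* If $j\in\sigma(\vec x)$ and $\{j\}$ is a non-edge, then $\theta=\partial_jg>\alpha_1$. Choose $l$ such that $\{l\}$ is an edge. The sum of all products of $r-1$ distinct weights $x_i$ with $i\ne l$ is at most $(1-x_l)^{r-1}/(r-1)!$. Hence
$$\partial_lg\le Rx_l+(1-x_l)\sum_{r\in T\setminus\{1\}}\frac{\alpha_r}{(r-1)!}\le\alpha_1<\theta,$$
contrary to (3). ∎

**Lemma 2.8** *Assume (i)–(iii). If $C$ is a maximal clique, then $\vec x^C$ is a strict local solution.*

*Proof* Let $k=|C|$ and $\theta=Rk^{1-R}$. Then $\partial_ig=\theta$ for $i\in C$. For $j\notin C$, the derivative $\partial_jg$ is the sum of $\alpha_{|e|}k^{1-|e|}$ over the non-edges $e\subseteq C\cup\{j\}$. There is at least one such $e$, by maximality.

Each term is at least $\theta$. For $|e|=1$ this follows from $\alpha_1\ge R$. For $|e|=r\ge2$ we have $k\ge r-1$, and
$$\alpha_rk^{1-r}\ge R(r-1)^{r-R}k^{1-r}=\theta\Big(\frac k{r-1}\Big)^{R-r}\ge\theta.\tag{8}$$
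So (3) holds.

Suppose that equality holds throughout (8). Since $\alpha_R>R$, we have $r<R$. Then $r=k+1$ and $\alpha_r=c_r=Rk^{r-R}$. By the definition of $c_r$, it follows that $(1+1/k)^{R-k-1}\ge R-1$. If $R\le2k+1$, the left side is less than $3$. This forces $(r,R)=(2,3)$ and $\alpha_2=c_2$, which (ii) excludes. Thus equality in (8) implies
$$e=C\cup\{j\},\qquad\alpha_{k+1}=Rk^{k+1-R},\qquad R\ge2k+2.\tag{9}$$

Let $J=\{j\notin C:\partial_jg=\theta\}$. For $j\in J$, the set $C\cup\{j\}$ contains exactly one non-edge, which is $\{j\}$ or is as in (9). Accordingly, $\partial_{ij}g=b_j$ for all $i\in C$, where $b_j=0$ or $b_j=Rk^{2-R}$.

Let $\vec d$ be critical. Put $w=\sum_{j\in J}d_j=-\sum_{i\in C}d_i$ and $Q=\sum_{i\in C}d_i^2$. Then $Q>0$, because $Q=0$ would give $w=0$ and $\vec d=\vec0$. Also $w^2\le kQ$. The Hessian equals $R(R-1)k^{2-R}I$ on $C\times C$ and has nonnegative entries on $J\times J$. Therefore
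$$\vec d^{\,\mathsf T}\nabla^2g\,\vec d\ge R(R-1)k^{2-R}Q-2w\sum_{j\in J}b_jd_j .$$
If all $b_j$ vanish, the right side is positive. Otherwise $R\ge2k+2$, and the right side is at least $Rk^{2-R}(R-1-2k)Q>0$. Lemma 2.2 completes the proof. ∎

**Lemma 2.9** *If (2) is exact for every $T$-hypergraph, then (i)–(iii) hold.*

*Proof* We take the conditions in turn.

*Condition (i).* If $\varphi=0$, then $g$ is constant for $[n]^T$, and every point of $S$ is a global solution. So $\varphi\neq0$. Let $q\ge2$ be least with $\beta_q\ne0$.

If $\beta_q<0$, then $\varphi''(1/n)<0$ for large $n$. The characteristic vector of the maximum clique of $[n]^T$ then violates (4).

Suppose that $\beta_q>0$ and $q<R$. Delete one edge $e$ of size $R$ from $[n]^T$, and choose $j\in e$. Then $C=[n]\setminus\{j\}$ is a maximum clique. At $\vec x^C$, for large $n$,
$$\partial_jg=\alpha_R(n-1)^{1-R}<\varphi'\Big(\frac1{n-1}\Big)=\theta,$$
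contrary to (3). This proves (i), and we normalize $\tau=1$.

*Condition (ii).* For $r\in T\setminus\{1\}$, take disjoint sets $X,W$ with $|X|=r$ and $|W|=R$. Let $H_r$ be the $T$-hypergraph on $X\cup W$ whose non-edges are $X$ and all sets with size in $T$ that meet both $X$ and $W$. For $j\in X$, the set $X\setminus\{j\}$ is a maximal clique. Condition (3) at its characteristic vector gives
$$\alpha_r\ge(r-1)^{r-1}\varphi'\Big(\frac1{r-1}\Big).\tag{10}$$
Thus $\alpha_r\ge R(r-1)^{r-R}>0$, and in particular $\alpha_2\ge c_2$ if $2\in T$.

Suppose that $2\in T$, $R\le3$ and $\alpha_2=R$. In $H_2$ with $X=\{1,2\}$, we have $g=x_1^R+x_2^R+Rx_1x_2=1$ on the whole segment $x_1+x_2=1$ of $S$. Since $\vec x^{\{1\}}$ is a local solution, so are all nearby points of this segment. Their support $X$ is not a clique, a contradiction.

Now suppose that $r\ge3$ and $\alpha_r<R(R-1)r^{r-R}$. In $H_r$, at $\vec x^X$, we have $\partial_ig=\theta=Rr^{1-R}+\alpha_rr^{1-r}$ for $i\in X$. For $i\in W$ we have $\partial_ig\ge r\alpha_rr^{1-r}>\theta$, because $\alpha_r\ge Rr^{r-R}$ and $r\ge3$. So every critical $\vec d$ is supported on $X$, and
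$$\vec d^{\,\mathsf T}\nabla^2g\,\vec d=\big(R(R-1)r^{2-R}-\alpha_rr^{2-r}\big)\sum_i d_i^2>0 .$$
By Lemma 2.2, $\vec x^X$ is a local solution, although $X$ is not a clique. This proves (ii).

*Condition (iii).* Let $1\in T$. In the $T$-hypergraph on $[R]$ with non-edges $\{2\},\dots,\{R\}$, the set $\{1\}$ is a maximal clique. Condition (3) at $\vec x^{\{1\}}$ gives $\alpha_1\ge R$.

Next take a set $U$ of $k\ge R$ vertices and one further vertex $l$. Let the non-edges be the singletons in $U$ and all sets with size in $T\setminus\{1\}$ that contain $l$. At $\vec x^U$,
$$\partial_ig=\alpha_1+Rk^{1-R}\quad(i\in U),\qquad\partial_lg=\sum_{r\in T\setminus\{1\}}\alpha_r\binom k{r-1}k^{1-r}.$$
If $\alpha_1<\sum_{r\in T\setminus\{1\}}\alpha_r/(r-1)!$, then $\partial_lg>\partial_ig$ for large $k$. The Hessian on $U\times U$ is a positive multiple of $I$. So $\vec x^U$ is a local solution by Lemma 2.2, although $U$ is not a clique. This proves (iii). ∎

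*Proof of Theorem 1.3* (a) Necessity is Lemma 2.9. Under (i)–(iii), Lemmas 2.7, 2.6 and 2.3 show that every local solution is the characteristic vector of a maximal clique. Lemma 2.8 gives the converse and the strictness.

(b) Let $\vec x$ be a global solution, with value $\mu$. A one-vertex clique exists, so $0<\mu\le1$. Let $w$ be the total weight of the vertices $j$ for which $\{j\}$ is a non-edge. If $w=1$, then $\mu>R$, which is impossible.

If $0<w<1$, set the weights of these vertices to zero and rescale to obtain $\vec y\in S$. All coefficients of $g$ are nonnegative and all degrees are at most $R$. Hence
$$\mu>Rw+(1-w)^Rg(\vec y)\ge\mu\big(Rw+(1-w)^R\big)\ge\mu,$$
which is impossible. So $w=0$, and Lemmas 2.6 and 2.3 show that $\vec x$ is the characteristic vector of a clique.

Since $g(\vec x^C)=|C|^{1-R}$ for every clique $C$, the description of the global solutions follows. Each example used for (i) in Lemma 2.9 violates this description, so (i) is necessary for it. ∎

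*Proof of Corollary 1.5* Let $H$ have edge sizes in $T$ and no copy of $[t]^T$. Put $\delta_r=|\overline H^r|/\binom nr$ and $m=\min_{r\in T}r!/c_r$, so that $\sum_r|H^r|/\binom nr=|T|-\sum_r\delta_r$.

If some size in $T$ does not occur in $H$, then $\sum_r\delta_r\ge1\ge m(t-1)^{1-R}$, since $m\le(R-2)!$. Otherwise, apply Theorem 1.3(b) with $\tau=1$ and $\alpha_r=c_r+\varepsilon$. Evaluating $g$ at $\vec x^{[n]}$ and letting $\varepsilon\to0$ gives
$$(t-1)^{1-R}-n^{1-R}\le\sum_{r\in T}c_r\frac{|\overline H^r|}{n^r}\le\frac1m\sum_{r\in T}\delta_r .$$
Now let $n\to\infty$. ∎

### 2.2 Proof of Theorem 1.4

Put $K=\varphi''(1)$ and $b=q(q-1)\beta_q$. The function $\varphi''$ is nondecreasing on $[0,1]$. For $0<z\le1$,
$$bz^{q-2}\le\varphi''(z)\le Kz^{q-2},\qquad q\beta_qz^{q-1}\le\varphi'(z)\le z\varphi''(z).\tag{11}$$
For part (b) we need the following existence theorem for designs.

**Lemma 2.10** (Wilson (1975)) *Fix $r\ge3$. For every sufficiently large $m\equiv1\pmod{r(r-1)}$, an $m$-set has a family of $r$-subsets, called blocks, such that every pair of points lies in exactly one block.*

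*Proof of Theorem 1.4* (a) Put
$$\delta=(q\beta_q/K)^{1/(q-1)}\,n^{-q/(q-1)},$$
so that $\delta\le1/n$. Choose $\kappa_1$, independently of $n$, so that $\kappa_1n^{\rho_r}>K\max\{1,\delta^{q-r}\}$ for all $r\in T$. By (11),
$$\alpha_rz^{r-2}>\varphi''(z)\qquad(r\in T,\ \delta\le z\le1).\tag{12}$$

Let $\vec x$ be a local solution, and let $L=\{i:0<x_i<\delta\}$. Suppose that $\sigma(\vec x)$ contains a non-edge $e$, and let $a$ be the second smallest weight in $e$. Applying (4) to the two lightest vertices of $e$ gives $\alpha_{|e|}a^{|e|-2}\le\varphi''(a)$. So $a<\delta$ by (12). Thus every non-edge in $\sigma(\vec x)$ has at least two vertices in $L$.

Fix $j\in L$. Every non-edge in $\sigma(\vec x)$ through $j$ contains another vertex of $L$. Hence, by (4),
$$\partial_jN\le\sum_{l\in L\setminus\{j\}}x_l\,\partial_{jl}N\le(n-1)\,\delta\varphi''(\delta).$$
Also $\varphi'(x_j)<\delta\varphi''(\delta)$. Therefore
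$$\theta<n\delta\varphi''(\delta)\le nK\delta^{q-1}=q\beta_qn^{1-q}\le\varphi'(1/n).$$
But some vertex has weight at least $1/n$, so $\theta\ge\varphi'(1/n)$ by (3). This contradiction shows that $\sigma(\vec x)$ is a clique. By Lemma 2.3, $\vec x$ is the characteristic vector of a maximal clique.

Conversely, let $C$ be a maximal clique of order $k$, and let $j\notin C$. Some non-edge, of size $r$ say, lies in $C\cup\{j\}$. At $\vec x^C$, (12) and (11) give
$$\partial_jg\ge\alpha_rk^{1-r}>\frac1k\,\varphi''\Big(\frac1k\Big)\ge\varphi'\Big(\frac1k\Big)=\theta .$$
The Hessian on $C\times C$ is $\varphi''(1/k)I$, so $\vec x^C$ is a strict local solution by Lemma 2.2. Its value $\sum_r\beta_rk^{1-r}$ is strictly decreasing in $k$, which gives the statement on global solutions.

(b) Take $n_0\ge2R$. The derivation of (10) is valid for the present $\varphi$ and uses at most $2R$ vertices. So every $\alpha_r$ is at least a positive constant. This proves the assertion for $r\le q$.

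Let $r>q$. For large $n$, choose $m\equiv1\pmod{r(r-1)}$ with $n/4\le m\le n/2$, and put $k=n-m$. Let $H$ be the $T$-hypergraph on $[n]$ whose non-edges are the blocks given by Lemma 2.10 on $[m]$. Each vertex of $[m]$ lies in $\Delta=(m-1)/(r-1)$ blocks.

Give weight $y$ to each vertex of $[m]$, and weight $z=(1-my)/k$ to each other vertex. The function $\varphi'(y)+\alpha_r\Delta y^{r-1}-\varphi'(z)$ is negative at $y=0$ and positive at $y=1/m$. So we can choose $0<y<1/m$ with
$$\varphi'(y)+\alpha_r\Delta y^{r-1}=\varphi'(z).\tag{13}$$
The resulting vector $\vec x$ has support $[n]$ and satisfies (3). Its Hessian is block diagonal, with blocks
$$\big(\varphi''(y)-\alpha_ry^{r-2}\big)I+\alpha_ry^{r-2}\mathbf 1\mathbf 1^{\mathsf T}\qquad\text{and}\qquad\varphi''(z)I,$$
where $\mathbf 1$ is the all-ones vector of length $m$.

If $\alpha_ry^{r-2}<\varphi''(y)$, the Hessian is positive definite and $\vec x$ is a local solution. This contradicts exactness, since $[n]$ is not a clique. Hence
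$$\alpha_ry^{r-2}\ge\varphi''(y)\ge by^{q-2}.\tag{14}$$
Since $z\le1/k$, it follows from (11), (13) and (14) that
$$Kk^{1-q}\ge\varphi'(z)\ge\alpha_r\Delta y^{r-1}\ge b\Delta y^{q-1}.$$
Both $k$ and $\Delta$ are at least constant multiples of $n$, so $y=O(n^{-q/(q-1)})$. By (14),
$$\alpha_r\ge by^{q-r}\ge\kappa_2n^{q(r-q)/(q-1)}$$
for a suitable constant $\kappa_2>0$. ∎

## 3 Remarks

When $1\notin T$, the sufficiency proof of Theorem 1.3 uses the coefficient of a non-edge only through the lower bound in (ii). Each non-edge may therefore have its own coefficient, subject to that bound.

For $T=\{2,3\}$ and $\beta_2=0$, Theorem 1.3 shows that the exact range is $\beta_3>0$, $\alpha_2>3\beta_3$ and $\alpha_3\ge6\beta_3$. If $\beta_2>0$ and $\beta_3\ge0$ are fixed, Theorem 1.4 shows that the least admissible $\alpha_3$ has order $n^2$. We have not determined the best constants in Theorem 1.4.

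Conditions (ii) and (iii) are sharp for the correspondence between local solutions and maximal cliques. We do not claim that the conditions on the $\alpha_r$ in Theorem 1.3(b) are sharp for global solutions alone, or that Corollary 1.5 is the best available bound on the Turán density.
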